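# Ceilings for Two Run-Length Lower Bounds on the Capacity of the Binary Deletion Channel via a Single-Letter Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khodaiemehr, Feng, and Duman obtained lower bounds on the capacity of the binary deletion channel by a numerical search for the run-length law in two nonconcave functionals. We bound what any further search can gain. We show that both functionals are dominated, law by law, by one achievable rate with a single-letter formula. For deletion probability $d\le0.3$ we maximize this rate exactly. The maximum is given by the root of an explicit series, is attained by a unique explicit law, and exceeds the value of either functional at every finite-support law. For larger $d$ we construct dual certificates. No law gives more than $0.10676$ bits at $d=1/2$, or more than $(1-d)(0.1238+0.0816\log_2(1/d))$ bits for $d\ge0.8$. These ceilings lie within $1\%$ and $3.6\%$, respectively, of the values found by the search. The optimized rate is strictly below capacity for every $0<d<1$, and as $d\to0$ the loss is asymptotic to $c\,d^2$ bits with $c\approx0.368$.

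## I. Introduction

The binary deletion channel drops each input bit independently with probability $d$ and does not mark the gaps. Its capacity $C(d)$ is the limit of the normalized maximal block mutual information [2]. No formula for it is known, and much of the work on lower bounds uses inputs whose run lengths are i.i.d. with a law $P$.

For such inputs, Drinea and Mitzenmacher (DM) [3] derived an achievable rate $\mathcal R_{\rm DM}(P,d)$. Their method led to $C(d)\ge0.1185(1-d)$ [4], and Rubinstein and Con [5] raised the constant to $0.1221$. Kirsch and Drinea [6] identified the information that the DM rate leaves out. Venkataramanan, Tatikonda, and Ramchandran (VTR) [7] gave a different bound for Markov inputs.

Khodaiemehr, Feng, and Duman [1] extended the VTR bound to all finite-support laws and strengthened it by a *chain penalty*. This gives a functional $\mathcal R_{\rm VTR}(P,d;\kappa)$ with a context length $\kappa$. They optimized both functionals by gradient methods and left the optimality of their laws open. Papailiopoulos [8] obtained larger bounds at intermediate $d$ by computer-assisted block calculations, while [1] is stronger at $d=0.01$, $0.8$, and $0.9$; see also [9].

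The only limit on these methods that we know of is due to Kanoria and Montanari [10], who found that Markov inputs with the DM decoder lose about $0.904d^2$ bits as $d\to0$. We give limits that hold for all run-length laws and at fixed $d$. There are four contributions.

1. *A common majorant.* Both functionals are at most an achievable *chain rate* $\mathcal R(P,d)$, which has a single-letter formula (Theorems 1 and 2).
2. *The exact optimum.* For $d\le1/2$ the chain rate is at most $(1-d)\ln(1/\gamma)$ nats, where $\gamma$ is the root of an explicit series. For $d\le0.3$ we construct the unique law that attains this value (Theorem 3). In that range we obtain a lower bound on $C(d)$ strictly above those of [1], including the one at $d=0.01$, although the numerical gain is small.
3. *Explicit ceilings.* We bound the chain rate at $d=1/2$ and for all $d\ge0.8$ (Theorem 4). As $d\to1$, neither functional can exceed $(0.1238+o(1))(1-d)$ bits.
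4. *The distance to capacity.* The supremum of the chain rate is below $C(d)$ for every $0<d<1$, and we find the leading term of the gap as $d\to0$ (Theorem 5).

Several tools are borrowed. Lemma 3 is a form of Abdel-Ghaffar's dual bound for capacity per unit cost [11]. Integral formulas for the binomial entropy appear in [12]. The truncated and digamma costs of Section V adapt constructions of Cheraghchi [13]. Cheraghchi and Ribeiro [14] designed dual distributions with zero gap for sticky channels, but those turned out not to be output laws. The main work in Theorem 3 is to show that ours is the output law of a renewal input.

Section II fixes the model, and Section III introduces the chain rate. Sections IV and V treat small and large $d$. Section VI compares the ceilings with capacity and with published bounds. Section VII lists open problems, and Section VIII concludes.

## II. Model and Renewal Inputs

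Entropies are in nats unless bits are specified, and $h$ is the binary entropy function. Throughout, $0<d<1$ and
$$p=1-d,\qquad \theta=d/p,\qquad \eta=p/d,\qquad \beta_a(k)=\tbinom ak p^kd^{a-k}.$$
We write $H_a$ for the entropy of $\beta_a$, so that $H_a\le\min\{a\,h(d),\ln(a+1)\}$. The output for input $X^n$ is $Y$. For $b\in\{0,1\}$, $\Delta^b$ is the vector of deletion indicators at the positions that carry $b$.

### A. Chains

The surviving symbols $1-b$ cut the input into segments. The positions that carry $b$ in one segment, if there are any, form a *$b$-chain*. List the chains of both symbols. Let $A_i$ be the size of chain $i$ and $K_i$ its number of survivors. For every input law:

1. $\sum_iA_i=n$, and the nonzero $K_i$ are the run lengths of $Y$.
2. Given $(X^n,\Delta^{1-b})$, the $b$-chains are known. Their survivor counts are independent with laws $\beta_{A_i}$, and these counts and $Y$ determine each other.

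By the second property,
$$G_n:=H(Y)-H(Y\mid X^n,\Delta^0)-H(Y\mid X^n,\Delta^1)=H(Y)-\mathbb E\sum_iH_{A_i}.\tag{1}$$

### B. Renewal inputs

Let $L$ have a law $P$ on $\{1,2,\dots\}$ with finite mean $\mu$. Put $\hat P(x)=\sum_zP_zx^z$ and $D=\hat P(d)$. The *renewal input* with law $P$ is the stationary binary sequence whose complete runs have i.i.d. lengths with law $P$.

Let $A$ be the sum of $i$ independent copies of $L$, where $i\ge1$ is chosen independently with probability $(1-D)D^{i-1}$. Given $A$, let $K$ have law $\beta_A$. Then
$$\mathbb E x^A=\frac{(1-D)\hat P(x)}{1-D\hat P(x)},\qquad \mathbb EA=\frac{\mu}{1-D},\qquad\Pr[K=0]=\frac D{1+D}.$$
Let $q$ be the law of $K$ given $K\ge1$, and put $\rho=1/((1+D)\mathbb EA)$. The mean of $q$ is $p/\rho$, and for $|s|\le1$,
$$\sum_{k\ge1}q_ks^k=\frac{\hat P(d+ps)-D}{1-D\hat P(d+ps)}.\tag{2}$$

The renewal weights of [1] are $\Psi_r=\sum_{i\ge0}D^iP^{*i}(r)$. They sum to $1/(1-D)$. For any $g$ of at most linear growth with $g(0)=0$, the definition of $A$ gives
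$$\sum_{r\ge0}\Psi_rg(r)=\frac{D\,\mathbb Eg(A)}{1-D},\qquad\sum_{z\ge1,\,r\ge0}P_z\Psi_rg(z+r)=\frac{\mathbb Eg(A)}{1-D}.\tag{3}$$

**Lemma 1 (Single-letter formula).** For the renewal input, $G_n/n$ converges to the *chain rate*
$$\mathcal R(P,d):=\rho H(q)-\frac{\mathbb EH_A}{\mathbb EA}=\frac{I(A;K)-h(\Pr[K=0])}{\mathbb EA}.\tag{4}$$

*Proof.* In the infinite input, a $b$-chain ends at the first opposite run that keeps a bit. The number of runs in the chain is therefore geometric and independent of their lengths. Apart from the first two, the sizes of the $b$-chains are i.i.d. copies of $A$.

The chains cut by the end of the window have size $o(n)$ almost surely. The law of large numbers, applied to each symbol, gives $\frac1n\sum_iH_{A_i}\to\mathbb EH_A/\mathbb EA$. The left side is at most $h(d)$, so its expectation converges too.

The infinite output is stationary, and it regenerates at each input run that supplies the first bit of an output run. It is thus a renewal sequence with run-length law $q$, as in [3], [10], and its entropy rate is $\rho H(q)/p$. The entropy of its first $\lfloor pn\rfloor$ symbols differs from $H(Y)$ by at most $\ln(n+1)+\mathbb E\big||Y|-\lfloor pn\rfloor\big|=o(n)$. Hence $H(Y)/n\to\rho H(q)$.

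The second form of (4) follows from $H(K)=h(\Pr[K=0])+H(q)/(1+D)$. ∎

We write $\mathcal R^*(d)$ for the supremum of $\mathcal R(P,d)$ over all laws with finite mean.

## III. The Chain Rate

### A. Achievability and the exact loss

For a fixed input word $x$, let $M(x)=I(\Delta^0;\Delta^1\mid Y)\ge0$.

**Lemma 2 (Loss term).** For every input law, $I(X^n;Y)=G_n+\mathbb EM(X^n)$. For all words $x'$ and $x''$, $M(x'x'')\ge M(x')+M(x'')$.

*Proof.* Fix the input. Then $\Delta^0$ and $\Delta^1$ are independent and together determine $Y$. Hence
$$M(x)=I(\Delta^0;Y\mid\Delta^1)-I(\Delta^0;Y)=H(Y\mid\Delta^1)+H(Y\mid\Delta^0)-H(Y).$$
Averaging over the input gives the first claim.

For $x=x'x''$, let $V_b$ count the surviving symbols $b$ of $x'$. Since $V_b$ is a function of $\Delta^b$, the chain rule gives $M(x)\ge I(\Delta^0;\Delta^1\mid Y,V_0,V_1)$. The triple $(Y,V_0,V_1)$ is equivalent to the pair of outputs of $x'$ and $x''$. The deletions in the two words are independent, so the right side equals $M(x')+M(x'')$. ∎

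**Theorem 1 (Achievability).** For every renewal input with finite mean run length,
$$C(d)\ge\lim_{n\to\infty}\frac1nI(X^n;Y)=\mathcal R(P,d)+\sup_{m\ge1}\frac{\mathbb EM(X^m)}m\ge\mathcal R(P,d).$$

*Proof.* By stationarity and Lemma 2, $\mathbb EM(X^n)$ is superadditive in $n$. Apply Fekete's lemma, Lemma 1, and the formula $C(d)=\lim_n\frac1n\max I(X^n;Y)$ of [2]. ∎

### B. Comparison with the two functionals

Let $P$ have finite support. By [1, Thm. 1 and Lemma 3], $\mathcal R_{\rm DM}=-h(d)+\rho(H(q)+\Lambda)$, where
$$\Lambda=\sum_{z\ge1,\,r\ge0}P_z\Psi_r\sum_{k=1}^{z+r}\big(\beta_{z+r}(k)-d^z\beta_r(k)\big)\ln\Big[\tbinom{z+r}k-\tbinom rk\Big].$$
The factors multiplying the logarithms are nonnegative.

The functional $\mathcal R_{\rm VTR}$ is that of [1, Thm. 2]. Let $S$ list the numbers of entirely deleted runs before, between, and after the output bits. We use three facts from [1, Lemmas 4 and 6–8].

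- Given $X^n$, the pair $(S,Y)$ is equivalent to the survivor counts of the input runs.
- The chain penalty is $\Phi=\frac{1-D}\mu\sum_{z,r\ge1}P_z\Psi_r\Theta_{z,r}$. Here $\Theta_{z,r}=H(W\mid W+W')$ for independent $W\sim\beta_z$ and $W'\sim\beta_r$.
- The remaining terms of the functional satisfy, for every $\kappa$,
$$\mathcal R_{\rm VTR}-\Phi\le\liminf_{n\to\infty}\tfrac1n\big[H(X^n)-H(S\mid Y)-H(X^n\mid S,Y)\big].\tag{5}$$

**Theorem 2 (Common majorant).** For every finite-support $P$ and every $\kappa\ge1$,
$$\max\{\mathcal R_{\rm DM}(P,d),\ \mathcal R_{\rm VTR}(P,d;\kappa)\}\le\mathcal R(P,d).$$

*Proof. Step 1: the DM functional.* Let $T_a=\sum_k\beta_a(k)\ln\binom ak=a\,h(d)-H_a$. Bound the logarithm in $\Lambda$ by $\ln\binom{z+r}k$, and use $\binom{z+r}k\ge\binom rk$ in the subtracted term. The sum over $k$ is then at most $T_{z+r}-d^zT_r$. By (3), $\Lambda\le(1+D)\mathbb ET_A$. Hence $\rho\Lambda\le h(d)-\mathbb EH_A/\mathbb EA$.

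*Step 2: the VTR functional.* The bracket in (5) equals $H(Y)-H(S,Y\mid X^n)$. Here $H(S,Y\mid X^n)$ is the expected sum of $H_z$ over the run lengths $z$ of $X^n$. The right side of (5) is therefore $\rho H(q)-\mathbb EH_L/\mu$.

Next, $\Theta_{z,r}=H_z+H_r-H_{z+r}$, and this expression vanishes at $r=0$. By (3),
$$\Phi=\frac{1-D}\mu\Big[\frac{\mathbb EH_L}{1-D}-\mathbb EH_A\Big]=\frac{\mathbb EH_L}\mu-\frac{\mathbb EH_A}{\mathbb EA}.$$
Adding the two expressions gives (4). ∎

Step 2 shows that the chain rate is the bound of [1, Thm. 2] with the three entropies in (5) evaluated exactly. The ceilings below therefore also cover any better estimate of those entropies.

### C. A dual bound

Call $f:\{0,1,\dots\}\to\mathbb R$ *admissible* if $f(0)=0$ and $\sum_k\beta_a(k)f(k)\le H_a$ for all $a\ge1$.

**Lemma 3 (Certificates).** Let $f$ be admissible and $\sum_{k\ge1}e^{-f(k)-\lambda k}\le1$. Then $G_n\le p\lambda n+\ln(2n+1)$ for every input law, renewal or not. In particular, $\mathcal R^*(d)\le p\lambda$.

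*Proof.* Give a word with run lengths $k_1,k_2,\dots$ the weight $\prod_je^{-f(k_j)-\lambda k_j}$. The words with at most $n$ runs have total weight at most $2n+1$. Gibbs' inequality and the two properties of chains give
$$H(Y)-\ln(2n+1)\le\mathbb E\sum_i\big(f(K_i)+\lambda K_i\big)\le\mathbb E\sum_iH_{A_i}+p\lambda n.$$
Now use (1). ∎

## IV. The Optimal Run-Length Law

### A. A cost with zero gap

Let $\ell(t)=-1/\ln(1-t)$ for $0<t<1$, and $\ell(t)=0$ for $t\ge1$. Put $\omega(t)=1/t-\ell(t)$. On $(0,1)$ we have Gregory's series $\omega(t)=\frac12+\frac t{12}+\frac{t^2}{24}+\cdots$, whose coefficients are positive and sum to one. Define
$$\sigma(t)=\ell(t)-\ell(t/p)-\ell(t/d)=\omega(t/p)+\omega(t/d)-\omega(t).$$
This function is bounded and equals $\frac12+O(t)$. It is also nonnegative: $t\ell(t)$ is nonincreasing, so $\ell(t/p)\le p\ell(t)$ and $\ell(t/d)\le d\ell(t)$. Finally, let
$$F(k)=p^{-k}\sum_{a=0}^k\binom ka(-d)^{k-a}H_a,\qquad e_k=e^{-F(k)}.\tag{6}$$

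**Lemma 4 (Moment representation).** We have
$$H_a=\int_0^1\big(1-(1-t)^a\big)\frac{\sigma(t)}t\,dt,\qquad F(k)=\int_0^1\big(1-(1-t/p)^k\big)\frac{\sigma(t)}t\,dt,\tag{7}$$
and $\sum_k\beta_a(k)F(k)=H_a$. If $d\le1/2$, then $e_k=\mathbb EU^k$ for a random variable $U\in[-\theta,1]$, and there is a unique $\gamma=\gamma(d)\in(0,1)$ with
$$\sum_{k\ge1}e_k\gamma^k=1.\tag{8}$$

*Proof.* Let $\varphi_k(t)=(1-t)^k-1+kt$. Malmstén's formula states that $\ln k!=\int_0^1\varphi_k(t)\ell(t)\,dt/t$ [14, Lemma 4]. Since $\sum_k\beta_a(k)\varphi_k(t)=\varphi_a(pt)$, rescaling $t$ gives
$$a\,h(d)-H_a=\sum_k\beta_a(k)\ln\tbinom ak=\int_0^1\varphi_a(t)\frac{\sigma(t)}t\,dt.$$
Dividing by $a$ and letting $a\to\infty$ shows that $h(d)=\int_0^1\sigma$. This proves the first formula in (7). The second follows by expanding $(1-t/p)^k=p^{-k}((1-t)-d)^k$. Its binomial mean is $H_a$ because $\sum_k\beta_a(k)(1-t/p)^k=(1-t)^a$.

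For $d\le1/2$, let $U$ be the product of $1-t/p$ over the points $t$ of a Poisson process on $(0,1)$ with intensity $\sigma(t)\,dt/t$. The points have a finite sum almost surely, so the product converges. Each factor lies in $[-\theta,1]$, and so does $U$. The Poisson product formula gives $\mathbb EU^k=e^{-F(k)}$.

Since $\sigma(t)=\frac12+O(t)$, (7) gives $F(k)=\frac12\ln k+O(1)$. The series in (8) therefore increases continuously from $0$ to $\infty$ on $(0,1)$. ∎

**Lemma 5 (The first three moments).** If $d\le0.3$, that is, $\theta\le3/7$, then
$$\theta e_2<e_1/3,\qquad e_2^2\le e_1e_3,\qquad e_3/e_2-\theta e_1^2>0.72.$$

*Proof.* From (6),
$$F(1)=(1+\theta)\ln(1+\theta)-\theta\ln\theta,\qquad F(2)=2F(1)-2\theta\ln2,$$
$$F(3)=3F(1)-6\theta\ln2+3\theta(1+\theta)\ln\tfrac43.$$
Thus $\theta e_2/e_1=d^{1/p}4^\theta$, which increases with $d$ and is below $0.18\cdot1.82<1/3$ at $d=0.3$. Also $\ln(e_1e_3/e_2^2)=\theta\big(2\ln2-3(1+\theta)\ln\frac43\big)\ge0$.

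The derivative of $F(3)-F(2)$ in $\theta$ is $\ln(1+1/\theta)-4\ln2+3(1+2\theta)\ln\frac43$. The tangent at $\theta=0.4$ gives $\ln(1+1/\theta)\ge1.967-1.786\theta$, so this derivative is at least $0.057-0.06\theta>0$. At $\theta=3/7$ we have $F(3)-F(2)<0.2129$. Hence $e_3/e_2>0.808$ throughout.

The logarithmic derivative of $\theta e_1^2$ is $1/\theta-2\ln(1+1/\theta)$, which is positive for $\theta\le3/8$. Moreover, $e_1$ decreases in $\theta$, and $e_1^2<0.2$ at $\theta=3/8$. Hence $\theta e_1^2<\frac37\cdot0.2<0.086$ throughout. ∎

### B. The maximizer

For $d\le1/2$ put $q_k^*=e_k\gamma^k$ for $k\ge1$, and let
$$Q(s)=\sum_{k\ge1}q^*_ks^k=\mathbb E\,\frac{\gamma Us}{1-\gamma Us}.$$

**Theorem 3 (Exact optimum).**

1. For $d\le1/2$ and every $P$ with finite mean,
$$\mathcal R(P,d)=p\ln(1/\gamma)-\rho\,\mathrm{KL}(q\,\|\,q^*).\tag{9}$$
2. For $d\le0.3$, put $D=-Q(-\theta)$. The function
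$$\hat P^*(x)=\frac{Q(s)+D}{1+DQ(s)},\qquad s=\frac{x-d}p,\tag{10}$$
generates a probability law $P^*$ with finite mean and $P^*_z>0$ for all $z\ge1$. This law is the unique maximizer of the chain rate.

Consequently, for $d\le0.3$, every finite-support $P$, and every $\kappa$,
$$\max\{\mathcal R_{\rm DM},\mathcal R_{\rm VTR}\}<\mathcal R^*(d)=(1-d)\ln(1/\gamma)\le C(d).$$

*Proof. Step 1: the identity.* By Lemma 4, $\mathbb EH_A/\mathbb EA=\rho\sum_kq_kF(k)$. Substitute $F(k)=k\ln\gamma-\ln q_k^*$ and $\rho\sum_kkq_k=p$ into (4). This gives (9).

From now on $d\le0.3$. The task is to prove that the coefficients of (10) are positive.

*Step 2: the values at $s=-\theta$.* Let $\xi=\theta\gamma U$. Then $D=\mathbb E[\xi/(1+\xi)]$ and $\theta Q'(-\theta)=\mathbb E[\xi/(1+\xi)^2]$. Since $\xi\ge-9/49$,
$$\xi\ge\frac\xi{1+\xi}\ge\frac\xi{(1+\xi)^2}\ge\xi-3\xi^2.$$
The last expression has positive mean by Lemma 5. Hence $0<D\le\theta e_1<1$ and $Q'(-\theta)>0$.

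*Step 3: a second moment sequence.* We use the classical Schur complement step that underlies Jacobi continued fractions. Let $\mathsf Y$ be multiplication by $y$ on $L^2$ of the probability measure $(1-D)\delta_0+D\,\mathrm{Law}(\gamma U)$. Then $1+DQ(s)=\langle1,(I-s\mathsf Y)^{-1}1\rangle$.

Let $\mathsf Y'$ be the compression of $\mathsf Y$ to the orthogonal complement of the constants, and let $v$ be the projection of $\mathsf Y1$ on that space. The Schur complement formula gives
$$\frac1{1+DQ(s)}=1-Dq_1^*s-s^2\langle v,(I-s\mathsf Y')^{-1}v\rangle.$$
The spectrum of $\mathsf Y'$ lies in $[-\theta\gamma,\gamma]$. By the spectral theorem, there is a finite positive measure $\nu$ on this interval such that
$$N(s):=\frac{Q(s)}{1+DQ(s)}=q_1^*s+s^2\int\frac{\nu(dy)}{1-ys}.\tag{11}$$
Comparing coefficients, the mass and the first moment of $\nu$ are
$$\nu_0=\gamma^2(e_2-De_1^2)>0,\qquad\nu_1=\gamma^3(e_3-2De_1e_2+D^2e_1^3).$$
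They satisfy $\nu_1-\gamma(e_3/e_2-De_1)\nu_0=\gamma^3De_1(e_1e_3-e_2^2)/e_2$. Lemma 5 and $D\le\theta e_1$ now give
$$\int(y-y_0)\,\nu(dy)>0,\qquad y_0:=0.72\gamma.\tag{12}$$

*Step 4: the coefficients.* We have $\hat P^*(x)=D+(1-D^2)N(s)$ and $1-ys=(p+dy-yx)/p$. On $[-\theta\gamma,\gamma]$ we have $|y|<p+dy$, because $\gamma<1$ and $\theta(1+d)<p$. Thus $\hat P^*$ is analytic in a disc of radius greater than one.

The values $s=-\theta,0,1$ give $\hat P^*(0)=0$, $\hat P^*(d)=D$, and $\hat P^*(1)=1$. By Step 2, $P_1^*=Q'(-\theta)/(p(1-D^2))>0$. Expanding (11) in $x$ gives, for $j\ge0$,
$$P^*_{j+2}=\frac{1-D^2}{p^{\,j+2}}\int g_j\,d\nu,\qquad g_j(y)=\frac{y^j}{(1+\theta y)^{j+3}}.$$
For even $j$ this is positive, since by (12) $\nu$ is not concentrated at $0$.

*Step 5: odd $j$.* Put $b=\theta\gamma/(1-\theta^2\gamma)$ and
$$c_j=\frac{|g_j(-\theta\gamma)|}{y_0+\theta\gamma}\le\frac{b^{j-1}\theta}{(0.72+\theta)(1-\theta^2)^4}.$$
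By (12), it suffices to prove $g_j(y)\ge c_j(y-y_0)$ on $[-\theta\gamma,\gamma]$.

For $y<0$ this holds because $|g_j(y)|/(y_0+|y|)$ increases with $|y|$. For $0\le y\le y_0$ the right side is nonpositive. For $y_0<y\le\gamma$,
$$\frac y{1+\theta y}\ge\frac{0.72\gamma}{1+0.72\theta}\ge0.55\gamma\ge\frac{\theta\gamma}{1-\theta^2}\ge b,\qquad\frac y{y-y_0}\ge\frac1{0.28}.$$
Hence $g_j(y)/(y-y_0)\ge b^{j-1}/(0.28(1+\theta)^4)$. This is at least $c_j$, because for $\theta\le3/7$
$$\frac{0.28\,\theta}{0.72+\theta}<0.105<\Big(\frac47\Big)^4\le(1-\theta)^4.$$

*Step 6: conclusion.* We have shown that $P^*$ is a probability law with full support and an exponential tail. By (2) and (10), its output run-length law is $q^*$, so it attains $p\ln(1/\gamma)$ in (9).

Any maximizer must have $q=q^*$. Then (2) at $s=-\theta$ determines $D$, and (2) determines $\hat P$. This proves uniqueness. The final assertion follows from Theorems 1 and 2, since $P^*$ has infinite support. ∎

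## V. Explicit Ceilings at Large Deletion Probability

### A. Truncated costs

For $d>1/2$ the factor $(1-t/p)^k$ in (7) grows exponentially for $t$ near $1$. We remove it on $t>p$ and then correct finitely many values of the cost. For $d\ge1/2$, let $F_0(0)=0$ and, for $k,a\ge1$,
$$F_0(k)=\int_0^1\big(1-\max\{1-t/p,0\}^k\big)\frac{\sigma(t)}t\,dt,\qquad B(a)=\int_p^1\Big(1-\Big(\frac{1-t}d\Big)^a\Big)\frac{\sigma(t)}t\,dt.$$
Let $\psi$ be the digamma function, and put $F_\infty(k)=\ln k!+k-k\psi(k)$.

**Lemma 6 (Truncated cost).** Let $d\ge1/2$.

1. If $\delta_0=0$, then $F_0+\delta$ is admissible if and only if
$$\sum_{k\ge1}\delta_k\,\eta^k\tbinom ak\le B(a)\quad\text{for all }a\ge1.\tag{13}$$
2. For $k\ge1$, $F_0(k)=F_\infty(k)+\frac12\ln d-\varepsilon_k$, where
$$\varepsilon_k=\int_0^1(1-s)^k\big(\omega(\eta s)-\omega(ps)\big)\frac{ds}s.$$
3. For $k\ge1$, $F_\infty(k)\ge\frac12\ln\big(2\pi e(k+\frac13)\big)$.

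*Proof. Part 1.* By (7), $\sum_k\beta_a(k)F_0(k)=H_a-d^aB(a)$. Also $\beta_a(k)=d^a\eta^k\binom ak$.

*Part 2.* For $k\ge1$, substituting $t=ps$ gives
$$F_0(k+1)-F_0(k)=\int_0^1(1-s)^k\big(\omega(s)+\omega(\eta s)-\omega(ps)\big)\,ds.$$
By Binet's integral, $\int_0^1(1-s)^k\omega(s)\,ds=\ln(k+1)-\psi(k+1)$, which equals $F_\infty(k+1)-F_\infty(k)$. Hence $F_0(k)-F_\infty(k)+\varepsilon_k$ is constant.

To find the constant, average over $k\ge1$ with weights $\beta_a(k)$ and let $a\to\infty$. We have $\varepsilon_k\to0$, $F_\infty(k)=\frac12\ln(2\pi ek)+o(1)$, and $H_a=\frac12\ln(2\pi e\,apd)+o(1)$. The constant is therefore $\frac12\ln d$.

*Part 3.* The enveloping Stirling series for $\ln k!$ and $\psi$ [15] give $F_\infty(k)\ge\frac12\ln(2\pi ek)+\frac1{6k}-\frac1{90k^3}$. On the other hand, $\frac12\ln(1+\frac1{3k})\le\frac1{6k}-\frac1{36k^2}+\frac1{162k^3}$, and $\frac1{36}>\frac1{90}+\frac1{162}$. ∎

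A convex function is at most its average over a centred unit interval. For $\alpha,\lambda>0$, integration from $9/2$ therefore gives
$$\sum_{k\ge5}\frac{e^{-\lambda k}}{\sqrt{2\pi e(k+\alpha)}}\le\mathcal T(\alpha,\lambda):=\frac{e^{\alpha\lambda}}{\sqrt{2e\lambda}}\,\operatorname{erfc}\sqrt{\lambda(\alpha+9/2)}.\tag{14}$$

### B. The bounds

**Theorem 4 (Explicit ceilings).** In nats, $\mathcal R^*(1/2)\le0.074$, and
$$\mathcal R^*(d)\le(1-d)\big(0.0858+0.0816\ln(1/d)\big)\qquad(0.8\le d<1).$$
In bits, these bounds are below $0.10676$ and $(1-d)(0.1238+0.0816\log_2(1/d))$.

*Proof.* We apply Lemma 3. The three numerical sums that are needed appear in Table I.

*Step 1: $d=1/2$.* Take $f(k)=F(k)$ for $k\le4$ and $f(k)=F_0(k)$ for $k\ge5$. With $w=2t-1$, this means $\delta_k=-\int_{1/2}^1(-w)^k\sigma(t)\,dt/t$ for $1\le k\le4$. Condition (13) follows from Bonferroni's inequality $(1-w)^a\le\sum_{k=0}^4\binom ak(-w)^k$ for $0\le w\le1$.

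By (6), $(e_1,\dots,e_4)=(\frac14,\frac14,(\frac34)^6,2^{26}/3^{18})$. Gregory's series gives $\omega(s)-\omega(s/2)\le\frac s{24}+\frac{s^2}{32}+\frac{3s^3}8$. For $k\ge5$ it follows that
$$\varepsilon_k\le\frac1{k+1}\Big(\frac1{24}+\frac1{32(k+2)}+\frac3{4(k+2)(k+3)}\Big)\le\frac{0.06}{k+1}.$$
By Lemma 6, $e^{2F_0(k)}\ge\pi e(k+\frac13)(1-2\varepsilon_k)\ge\pi e(k+0.2)$. With $\lambda=0.148$, the terms with $k\ge5$ thus sum to at most $\sqrt2\,\mathcal T(0.2,0.148)$. The first row of Table I completes this case.

*Step 2: a minorant of $B$ for $d\ge0.8$.* Now $\eta\le1/4$. Let $t=ps$ with $1<s<\theta$. Since $\omega$ increases on $(0,1)$,
$$\sigma(t)=p/t+\omega(t/d)-\omega(t)\ge1/s.$$
Also $(1-t)/d=1-\eta(s-1)\le e^{-\eta(s-1)}$. With $x=\eta a$, we obtain
$$\frac{B(a)}x\ge J(x):=\int_1^\theta\frac{1-e^{-x(s-1)}}{x\,s^2}\,ds=e^xE_1(x)-\frac\eta x+\zeta(x).$$
Here $E_1$ is the exponential integral, and $\zeta(x)=x^{-1}\int_\theta^\infty e^{-x(s-1)}s^{-2}\,ds$.

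The function $J$ is convex, so it lies above its tangent at $x_0=2.4$. At that point $e^{x_0}E_1(x_0)=0.31350\ldots$, and the derivative of $e^xE_1(x)$ is $e^xE_1(x)-1/x$. Furthermore, $\zeta(x_0)\ge0$ and
$$0\le-\zeta'(x_0)\le\frac1{x_0}\int_\theta^\infty e^{-x_0(s-1)}\frac{ds}s\le\frac{\eta e^{-7.2}}{x_0^2}<0.00013\,\eta.$$
Subtracting $0.015(x-x_0)^2$ from the tangent gives, for all $x>0$,
$$J(x)\ge0.4746-0.8334\eta-(0.0312-0.1734\eta)x-0.015x^2.\tag{15}$$

*Step 3: the certificate.* Let $u=\ln(1/d)=\ln(1+\eta)$, and set
$$\delta_1=0.4746-0.8646\eta,\qquad\delta_2=-0.0624+0.2568u,\qquad\delta_3=-0.09.$$
All other $\delta_k$ are zero. The left side of (13), divided by $x$, is
$$\delta_1+\delta_2\frac{x-\eta}2+\delta_3\frac{(x-\eta)(x-2\eta)}6.$$
Since $x\ge\eta\ge u$, replacing $u$ by $\eta$ can only increase this expression. It then equals the right side of (15) minus $0.1584\eta^2$. Hence $F_0+\delta$ is admissible.

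*Step 4: the sum.* The function $\omega$ is convex on $(0,1)$, with $\omega'(1/4)<0.111<1/8$. Also $\eta-p=\eta p\le u/4$. Hence $\varepsilon_k\le u/(32(k+1))\le0.016u$. With $\lambda=0.0858+0.0816u$, the sum in Lemma 3 is at most
$$\sum_{k\ge1}\exp\big(0.516u-F_\infty(k)-\delta_k-\lambda k\big).$$
Each exponent is convex in $u$, because $\eta=e^u-1$. It is therefore enough to check the endpoints $u=0$ and $u=\ln\frac54$. At the second endpoint we lower $\lambda$ to $0.104$. By Lemma 6 and (14), the terms with $k\ge5$ sum to at most $e^{0.516u}\,\mathcal T(\frac13,\lambda)$. The last two rows of Table I complete the proof. ∎

**Table I.** Terms of the three sums, rounded up. Every total is below one.

| Case | $\lambda$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ | Total |
|---|---|---|---|---|---|---|---|
| $d=1/2$ | 0.148 | 0.2157 | 0.1860 | 0.1142 | 0.0959 | 0.3869 | 0.9987 |
| $u=0$ | 0.0858 | 0.1180 | 0.1414 | 0.1119 | 0.0824 | 0.5461 | 0.9998 |
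| $u=\ln\frac54$ | 0.104 | 0.1613 | 0.1444 | 0.1189 | 0.0860 | 0.4883 | 0.9989 |

## VI. Comparison with Capacity and with Published Bounds

### A. The distance to capacity

Kanoria and Montanari [10, Thm. 1.1] proved that, in bits and for every $\epsilon>0$,
$$C(d)=1+d\log_2d-A_1d+A_2d^2+O(d^{3-\epsilon}).\tag{16}$$
Here $A_1=\log_2(2e)-\sum_k2^{-k-1}k\log_2k$ and $A_2\approx1.678146$.

**Theorem 5 (Gap to capacity).** For every $0<d<1$, $\mathcal R^*(d)<C(d)$. As $d\to0$, in bits,
$$C(d)-\mathcal R^*(d)=c\,d^2+O(d^{3-\epsilon}),\qquad c=A_2-A_2'/\ln2\approx0.368,$$
where $A_2'$ is given by (17).

*Proof. Step 1: strictness.* Let $x$ have at least four runs, and suppose by symmetry that it starts with $0$. Given $Y=01$, the surviving $0$ can lie in the third run, and the surviving $1$ can lie in the second run. These two events cannot occur together. Hence $M(x)>0$.

Since $C(d)>0$ [4], we may assume $\mathcal R^*(d)>0$. By Theorem 1, $\mathcal R(P,d)\le H(P)/\mu\le h(1/\mu)$. All laws with $\mathcal R(P,d)\ge\mathcal R^*(d)/2$ therefore have $\mu\le\mu_0$ for some $\mu_0$ depending only on $d$.

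Take $m=\lceil3\mu_0\rceil+1$. For these laws, the number of symbol changes in $X^m$ has mean $(m-1)/\mu\ge3$ and is less than $m$. It is thus at least three with probability at least $1/m$. Consequently $\mathbb EM(X^m)/m$ has a positive lower bound that does not depend on $P$. Theorem 1 gives the first claim.

*Step 2: expansion of the weights.* By (7) and rescaling,
$$t_k(\theta):=kF(1)-F(k)=\int_0^1\big[\varphi_k((1+\theta)t)-\varphi_k(t)-\varphi_k(\theta t)\big]\frac{\ell(t)}t\,dt.$$
Its first three derivatives are $O(k^3)$, uniformly for $\theta\in[0,1]$. Frullani's integral gives
$$t_k(\theta)=\theta\,k\ln k+\theta^2b_k+O(k^3\theta^3),$$
with $b_1=0$ and $b_k=\binom k2\ln\frac k{2(k-1)}$ for $k\ge2$.

*Step 3: expansion of the root.* With $y=\ln\gamma-h(d)/p$, equation (8) reads $\sum_{k\ge1}e^{t_k(\theta)+ky}=1$. We have $t_k\le kF(1)$, and $F(1)\to0$ as $\theta\to0$. The series is therefore three times continuously differentiable near $(\theta,y)=(0,-\ln2)$, for $\theta\ge0$.

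Put $v=\sum_k2^{-k-1}k\ln k\approx0.893142$. Implicit differentiation gives
$$y=-\ln2-v\theta-(A_2'-\tfrac12)\theta^2+O(\theta^3),$$
$$A_2'=\frac12+\frac12\sum_k2^{-k}b_k+\frac14\sum_k2^{-k}k^2(\ln k-v)^2.\tag{17}$$
The two series are approximately $-0.78220$ and $3.19722$, so $A_2'\approx0.9082$. By Theorem 3, in nats,
$$\mathcal R^*(d)=-h(d)-py=\ln2+d\ln d-(1+\ln2-v)d+A_2'd^2+O(d^3).$$
Convert to bits and subtract from (16). ∎

### B. Numerical comparison

**Table II.** Published lower bounds and the ceilings, in bits. Entries marked $\le$ follow from Theorem 4. Entries marked $\approx$ are evaluations of (8) with an extrapolated tail. They are not certified and are not used in any proof.

| $d$ | Lower bound of [1] | $\mathcal R^*(d)$ | Lower bound of [8] |
|---|---|---|---|
| 0.10 | 0.56530 | $\approx0.5654$ | 0.56660 |
| 0.20 | 0.35332 | $\approx0.3538$ | 0.35674 |
| 0.30 | 0.22936 | $\approx0.2299$ | 0.23903 |
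| 0.50 | 0.10576 | $\le0.10676$ | 0.11454 |
| 0.80 | 0.02901 | $\le0.03002$ | 0.02884 |
| 0.85 | 0.02070 | $\le0.02144$ | – |
| 0.90 | 0.01322 | $\le0.01362$ | 0.01292 |
| 0.95 | 0.00634 | $\le0.00650$ | – |

At $d=1/2$, no choice of law, support, or context length improves the value of [1] by more than $10^{-3}$ bits. The two functionals therefore cannot reach the bound of [8] there. At the four tabulated values $d\ge0.8$, the possible improvement is at most $3.6\%$. The limiting constant $0.1238$ is within $1.4\%$ of the constant $0.1221$ of [5].

## VII. Discussion and Open Problems

### A. Beyond the ceilings

The ceilings bound the functionals. They are not upper bounds on capacity or on the full information rate of renewal inputs. By Lemma 3, dependent run lengths do not raise $G_n/n$ above them asymptotically either. Any bound that passes a ceiling must therefore recover part of the term $I(\Delta^0;\Delta^1\mid X^n,Y)$. Theorem 1 allows this term to be bounded below from finite words. Its numerical evaluation at $P^*$ is left open.

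### B. The range of the exact formula

We have not determined $\mathcal R^*(d)$ for $d>0.3$. For $0.3<d\le1/2$, Theorem 3 gives only an upper bound. For $1/2<d<0.8$, Lemmas 3 and 6 provide certificates, but we have not evaluated them.

The limit $0.3$ comes from the estimates in the proof of Theorem 3. The DM laws found in [1] begin to show secondary modes at $d=0.35$. It would be interesting to know whether this change coincides with the first appearance of a negative coefficient in (10).

## VIII. Conclusion

The DM functional and the VTR functional with the chain penalty lie below a single achievable rate. We found the unique maximizer of this rate for $d\le0.3$. At $d=1/2$ and at the tabulated $d\ge0.8$, we showed that no run-length law improves the values of [1] by more than $1\%$ and $3.6\%$, respectively. The rate omits the dependence between deletions of zeros and deletions of ones given the input and output, and this keeps its supremum strictly below capacity for every $0<d<1$.
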